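# The Limits of Product Sketches and Pfaffian Random Features for Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Standard random features for the polynomial kernel of degree $p$ are products of $p$ independent random projections. Their variance grows like $3^p$ with real weights and like $2^p$ with complex weights. We study how much a better covariance structure can gain, and obtain three results. 1) No dependence among the weights of an unbiased real product sketch helps in high dimension: with $D$ features, the minimax variance tends to exactly $(3^p-1)/D$. 2) Products of arbitrarily correlated Gaussians satisfy a nearly sharp reverse Hölder inequality for every pair of exponents. It gives non-asymptotic lower bounds that also cover biased sketches. 3) Signed sums of products escape these bounds. We construct unbiased Pfaffian features with variance at most $9/D$ at every degree, computable in time linear in $p$ and polynomial in the input dimension.

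## 1. Introduction

Random feature maps turn a kernel method into a linear model, at a cost governed by the variance of the kernel estimate. For the polynomial kernel $(x^\top y)^p$, the classical feature is a product of $p$ independent random projections (Kar & Karnick, 2012). Fourth moments multiply across the factors, so the variance is exponential in $p$.

Wacker et al. (2022b) lowered the base of this exponential from 3 to 2 with their Complex-to-Real (CtR) sketches. They traced the gain to the fact that a complex product is a sum of correlated real products, and closed by proposing a search for better covariance structures.

There are two ways to pursue this. One can keep the product form and correlate the weights, or one can look for a better signed sum of products. In this work, we show that the first route gains little in high dimension, while the second removes the degree from the variance altogether.

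The first route is hard to analyze because every factor sees the same input. On a Gaussian input, a feature is a product of Gaussians with an arbitrary covariance matrix. Section 4.1 compares the moments of any such product with those of the independent one. Section 4.2 derives lower bounds for sketches, and Section 4.3 finds the exact optimum for unbiased real sketches.

Section 5 follows the second route. We replace complex numbers by anticommuting weights, whose products preserve norms exactly. These weights live in an algebra of exponential dimension, but all the quantities we need are small Pfaffians.

## 2. Related Work

**Lower bounds.** Wacker et al. (2022a; 2022b) show that Rademacher weights are optimal within their classes of independent weights. Ahle et al. (2020) prove a lower bound with base 3 for independent real weights, and Meyer & Avron (2023) obtain the bases 3 and 2 for Kronecker trace estimation. These arguments use the independence of the factors.

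**Upper bounds.** TensorSketch (Pham & Pagh, 2013) and its complex version (Sharma et al., 2026) have variance bounds exponential in $p$. The recursive sketch of Ahle et al. (2020) reaches variance $O(1/D)$ in time $\tilde O(pd+p^2D)$ on $d$-dimensional inputs. The subspace embedding of Song et al. (2021) also has a cost quadratic in $p$.

**Gaussian products.** The Gaussian product inequality, proved by Ouimet & Greaves (2026), states that independence minimizes each absolute moment of a product of standard Gaussians. It does not bound a ratio of moments, since correlation raises both the numerator and the denominator. Martínez & Ortega-Moreno (2026a; 2026b) connect harmonic products of linear forms and reflection groups to polarization problems. Our Lemma A.1 is a variant of the rotation argument of Pillai & Meng (2016) for ratios of Gaussians.

**Anticommuting weights.** Chien et al. (2003) use Clifford algebras to reduce the variance of permanent estimators. The evaluation of Clifford products through Pfaffians is classical and underlies matchgate simulation (Valiant, 2002; Terhal & DiVincenzo, 2002). Section 5 builds on both ideas.

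## 3. Preliminaries

An offset in the kernel can be absorbed into an extra coordinate, so we consider $k(x,y)=(x^\top y)^p$ on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Throughout, $g$ is a standard Gaussian vector, and $\chi_m$ is the length of a standard Gaussian vector in $\mathbb R^m$.

### 3.1. Product Sketches with Dependent Weights

A *product sketch* with $D$ rows consists of features and a kernel estimate of the form

$$P_\ell(x)=\prod_{i=1}^p w_{i,\ell}^\top x,\qquad \hat k(x,y)=\mathrm{Re}\sum_{\ell=1}^D P_\ell(x)\overline{P_\ell(y)}. \tag{1}$$

The weights $w_{i,\ell}$ lie in $\mathbb R^d$ or $\mathbb C^d$ and absorb the normalization. **Their joint distribution is arbitrary.** This class includes Gaussian and Rademacher sketches, TensorSRHT, orthogonal or shared weights, and their CtR versions. A sketch is *unbiased* if $\mathbb E\hat k(x,y)=k(x,y)$ for all $x,y$.

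With independent real Gaussian weights and unit inputs, the variance is

$$\frac{(1+2t^2)^p-t^{2p}}{D}\le\frac{3^p-1}{D},\qquad t=x^\top y. \tag{2}$$

We pass from Gaussian to unit inputs using $\mathbb E|g|^{2p}=\prod_{j=0}^{p-1}(d+2j)$, which gives

$$\frac{\mathbb E|g|^{4p}}{(\mathbb E|g|^{2p})^2}=\prod_{j=0}^{p-1}\frac{d+2p+2j}{d+2j}\le\Big(1+\frac{2p}{d}\Big)^p. \tag{3}$$

## 4. Lower Bounds for Product Sketches

### 4.1. A Reverse Hölder Inequality

**Theorem 4.1 (Moments of correlated products)** Let $W_1,\dots,W_p\in\mathbb R^{m\times n}$ be nonzero and let $P=\prod_i|W_ig|$. For all $0<r<q<\infty$,

$$\frac{\|P\|_q}{\|P\|_r}\ \ge\ \left(e^{-\delta}\,\frac{\|\chi_m\|_q}{\|\chi_m\|_r}\right)^p,\qquad \delta=\frac{1-r^2/q^2}{12(q+1)}.$$

**Proof** See Section A.1.

Independent isotropic factors attain the right-hand side with $\delta$ replaced by zero. For $m=1$ and $(r,q)=(2,4)$, the theorem says that every centered Gaussian vector satisfies

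$$\mathbb E\prod_iX_i^4\ \ge\ (3e^{-1/20})^p\Big(\mathbb E\prod_iX_i^2\Big)^2,\qquad 3e^{-1/20}>2.85.$$

For comparison, the elementary bound that uses only the fluctuation of $|g|$ has base $5^{5/2}/27\approx2.07$.

We conjecture that the theorem holds with $\delta=0$. We prove this only for real harmonic products (Theorem 4.3), which suffices for the exact result in Theorem 4.4.

### 4.2. Variance under Arbitrary Dependence

**Corollary 4.2 (All product sketches)** Suppose that a product sketch satisfies $\mathbb E\hat k(x,x)=1$ for all unit $x$. It may have any bias off the diagonal. Then

$$\sup_{|x|=1}\mathbb V[\hat k(x,x)]\ \ge\ \frac1D\left(\frac{\beta}{1+2p/d}\right)^p-1,$$

where $\beta=3e^{-1/20}>2.85$ for real weights and $\beta=2e^{-1/20}>1.90$ for complex weights.

**Proof** See Section A.2.

When $d\gg p$, dependence can therefore lower the base in the required number of features by at most about five percent.

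### 4.3. The Exact Optimum for Unbiased Real Sketches

In high dimension, unbiasedness forces the features to be nearly harmonic polynomials. Harmonic products of real linear forms are rigid enough for their moments to be computed.

**Theorem 4.3 (Harmonic products)** Let $P$ be a nonzero product of $p$ real linear forms with $\Delta P=0$. Then $|P(g)|$ satisfies Theorem 4.1 with $m=1$ and $\delta=0$. In particular, $\mathbb EP(g)^4\ge3^p(\mathbb EP(g)^2)^2$.

**Theorem 4.4 (Minimax variance)** Let $V(p,D,d)$ be the infimum of $\sup_{|x|=|y|=1}\mathbb V[\hat k(x,y)]$ over all unbiased real product sketches with $D$ rows. For every $p$ and $D$,

$$\lim_{d\to\infty}V(p,D,d)=\frac{3^p-1}{D}.$$

**Proof** Theorem 4.3 is proven in Section A.3 and Theorem 4.4 in Section A.4.

Independent weights are thus asymptotically optimal among all real couplings, within rows and across rows. The argument uses compactness and gives no rate in $d$. Corollary 4.2 is its quantitative counterpart.

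## 5. Pfaffian Sketches

We now allow signed sums of products. The construction handles the more general kernel $k(x,y)=\prod_{i=1}^px_i^\top y_i$ on tuples of vectors in $\mathbb R^d$. The polynomial kernel is the case of equal factors.

### 5.1. Construction

Let $N$ be the smallest even integer with $N\ge d$. For $a_1,\dots,a_n\in\mathbb R^N$, let $\mathrm{pf}(a_1,\dots,a_n)$ be the Pfaffian of the skew-symmetric matrix with entries $a_i^\top a_j$ for $i<j$. It is zero when $n$ is odd. For a unit vector $a$, let $H_a=I-2aa^\top$.

**Algorithm 1** Pfaffian Random Features

**Input:** $x=(x_1,\dots,x_p)$ and the output dimension $D$.

1. Set $B=\lceil D/N^2\rceil$ and $L=\lceil(N+1)D/B\rceil$.
2. For each of $B$ independent blocks:
   - Sample independent uniformly random isometries $R_1,\dots,R_p:\mathbb R^d\to\mathbb R^N$.
   - Independently $L$ times, sample a Haar matrix in $O(N)$, factor it as $H_{a_1}\cdots H_{a_n}$ with $n\le N$, and form
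   $$\varphi(x)=2^{N/2}\,\mathrm{pf}(a_1,\dots,a_n,R_1x_1,\dots,R_px_p).$$
3. Collect the numbers $\varphi(x)/\sqrt{BL}$ in a vector $\Psi(x)$.

**Return:** $\Phi(x)=C\Psi(x)$, where $C$ is an independent CountSketch with $D$ rows (Charikar et al., 2002).

All randomness is drawn once and shared by all inputs. The features are real and linear in each $x_i$, so $\Phi$ is a linear sketch of $x_1\otimes\cdots\otimes x_p$.

### 5.2. The Variance of Pfaffian Sketches

**Theorem 5.1 (Degree-independent variance)** For all $p,d,D$ and all inputs, the estimate $\hat k(x,y)=\Phi(x)^\top\Phi(y)$ satisfies

$$\mathbb E\hat k(x,y)=k(x,y),\qquad \mathbb V[\hat k(x,y)]\le\frac9D\,k(x,x)\,k(y,y).$$

Once the randomness is drawn, $\Phi(x)$ can be computed with $O\big(p(D+d^2)+d^4D\big)$ real arithmetic operations, including square roots.

**Proof** The mean and variance are derived in Section B.2 and the running time in Section B.3.

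This improves on the recursive sketch when $p\gg d^2$. Using the Pfaffian sketch for $p\ge d^2$ and the recursive sketch otherwise gives variance $O(1/D)$ in time $\tilde O((pd)^{4/3}D)$ for all $p$ and $d$. The bound for the recursive sketch alone can be quadratic in the input size $pd$.

## 6. Comparison of the Sketches

Table 1 lists the guarantees for unit inputs. This work reports no experiments.

| Sketch | Worst-case variance | Time per input |
|---|---|---|
| Real Gaussian | $(3^p-1)/D$ | $O(pdD)$ |
| Any unbiased real product sketch, $d\to\infty$ (Theorem 4.4) | $\ge(3^p-1)/D$ | any |
| Gaussian CtR, $D$ complex rows | $(2^p-1)/D$ | $O(pdD)$ |
| Recursive sketch (Ahle et al., 2020) | $O(1/D)$ | $\tilde O(pd+p^2D)$ |
| Pfaffian sketch (Theorem 5.1) | $\le9/D$ | $O(p(D+d^2)+d^4D)$ |

*Table 1. Variances and construction times.*

## 7. Conclusion

Correlating the weights of a product sketch gains little in high dimension, and asymptotically nothing for unbiased real sketches. Changing the algebra of the weights removes the degree from the variance at a cost linear in the degree.

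Two questions remain open. We have not removed the loss $\delta$ from Theorem 4.1 for general covariances. Doing so would recover the equal-exponent Gaussian product inequality in the limit $r\to0$. Moreover, the term $d^4D$ confines the advantage of Pfaffian sketches to high degrees, and we do not know how far it can be reduced.

## A. Proofs for Product Sketches

### A.1. Proof of Theorem 4.1

We begin with $m=1$. Then $P=\prod_j|X_j|$ for a centered Gaussian vector $X\in\mathbb R^p$ with nonzero variances. Its covariance has rank at most $p$, so we may take $n=p$. For $\mathrm{Re}\,z\ge0$, define

$$Z(z)=\mathbb EP^z,\qquad M(z)=\mathbb E\chi_1^z=\frac{2^{z/2}}{\sqrt\pi}\,\Gamma\Big(\frac{1+z}2\Big),\qquad F(z)=\frac{Z(z)}{M(z)^p}.$$

We bound $F$ on both edges of the strip $0\le\mathrm{Re}\,z\le q$ and interpolate.

**Lemma A.1 (Left edge)** For all real $t$, $|F(\mathrm it)|\le1$.

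**Proof** By conjugation we may assume $t>0$. Let $X'$ be an independent copy of $X$, and let $\theta_j$ be the argument of $X_j+\mathrm iX_j'$. Multiplying $X+\mathrm iX'$ by $e^{\mathrm i\phi}$ preserves its law. Hence $(X_j'/X_j)_j$ has the same law as $(\tan(\theta_j+\phi))_j$ for every $\phi$.

The map $T(\zeta)=\mathrm i(1-\zeta)/(1+\zeta)$ sends the unit disc to the upper half-plane, with $T(0)=\mathrm i$ and $T(e^{2\mathrm i\theta})=\tan\theta$. Let $f(w)=w^{\mathrm it}$ with $\arg w\in[0,\pi]$, so that $|f|\le1$. The function

$$\zeta\mapsto\prod_jf\big(T(e^{2\mathrm i\theta_j}\zeta)\big)$$

is bounded and holomorphic in the disc, and continuous at all but finitely many boundary points. Its boundary mean equals its value at zero. Averaging over $\phi$ therefore gives

$$\mathbb E\prod_jf(X_j'/X_j)=f(\mathrm i)^p=e^{-\pi pt/2}. \tag{4}$$

For real $w\ne0$,

$$f(w)=e^{-\pi t/2}\cosh(\pi t/2)\,|w|^{\mathrm it}\big(1+\tanh(\pi t/2)\,\mathrm{sgn}\,w\big).$$

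Substitute this into Eq. (4), expand the product, and use the independence of $X$ and $X'$:

$$\sum_{S\subseteq[p]}\tanh(\pi t/2)^{|S|}\,\Big|\mathbb E\Big[P^{\mathrm it}\prod_{j\in S}\mathrm{sgn}\,X_j\Big]\Big|^2=\cosh(\pi t/2)^{-p}.$$

Every term is nonnegative, and the term $S=\emptyset$ is $|Z(\mathrm it)|^2$. The reflection formula for $\Gamma$ gives $|M(\mathrm it)|^2=1/\cosh(\pi t/2)$, which proves the claim. ∎

**Lemma A.2 (Right edge)** For $q>0$ and real $t$,

$$|F(q+\mathrm it)|\le F(q)\exp\Big(\frac{pt^2}{4q(q+1)}\Big).$$

**Proof** The length and direction of $g\in\mathbb R^p$ are independent, and $P$ is homogeneous of degree $p$. Moreover,

$$\mathbb E|g|^{pz}=2^{pz/2}\,\frac{\Gamma(p(1+z)/2)}{\Gamma(p/2)}.$$

Put $a=(1+q)/2$ and $b=t/2$. The triangle inequality, applied to the expectation over the direction, gives

$$\frac{|Z(q+\mathrm it)|}{Z(q)}\le\frac{|\Gamma(pa+\mathrm ipb)|}{\Gamma(pa)}.$$

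The function $h(u)=\log(1+b^2/u^2)$ is nonincreasing and convex on $(0,\infty)$. By the product formula for $\Gamma$,

$$\log\frac{|\Gamma(pa+\mathrm ipb)|}{\Gamma(pa)}=-\frac12\sum_{j\ge0}h(a+j/p)\le-\frac p2\int_a^\infty h,$$

$$\log\frac{|M(q+\mathrm it)|}{M(q)}=-\frac12\sum_{j\ge0}h(a+j)\ge-\frac12\int_{a-1/2}^\infty h.$$

The first inequality uses monotonicity and the second uses convexity. Hence

$$\log\frac{|F(q+\mathrm it)|}{F(q)}\le\frac p2\int_{q/2}^{(q+1)/2}\frac{b^2}{u^2}\,du=\frac{pt^2}{4q(q+1)}.\qquad∎$$

**Interpolation.** Let $c=p/(12q^2(q+1))$ and $G(z)=F(z)e^{cz^3}$. Since $\mathrm{Re}(s+\mathrm it)^3=s^3-3st^2$, the two lemmas give

$$|G(\mathrm it)|\le1,\qquad |G(q+\mathrm it)|\le G(q).$$

The function $G$ is continuous on the closed strip and holomorphic inside it. On the strip, $Z$ and $e^{cz^3}$ are bounded, and $1/M$ grows at most exponentially in $|\mathrm{Im}\,z|$ by Stirling's formula.

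The Phragmén–Lindelöf form of the three-lines theorem therefore applies and gives $G(r)\le G(q)^{r/q}$. Equivalently,

$$\frac{\log F(r)}r\le\frac{\log F(q)}q+c(q^2-r^2).$$

As $c(q^2-r^2)=p\delta$, this is the theorem for $m=1$.

**General $m$.** Let $\omega_1,\dots,\omega_p$ be independent uniform unit vectors in $\mathbb R^m$, independent of $g$, and put $\tilde P=\prod_j|\omega_j^\top W_jg|$. Almost surely, none of these linear forms is zero. With $K=(e^{\delta}\|\chi_1\|_r/\|\chi_1\|_q)^p$, the case $m=1$ gives

$$\mathbb E_g\tilde P^r\le K^r\,(\mathbb E_g\tilde P^q)^{r/q}.$$

Averaging over the $\omega_j$ and applying Jensen's inequality yields $\|\tilde P\|_r\le K\|\tilde P\|_q$. By rotation invariance of the $\omega_j$,

$$\|\tilde P\|_s=\big(\|\chi_1\|_s/\|\chi_m\|_s\big)^p\,\|P\|_s\qquad\text{for every }s>0.$$

Substituting $s=r$ and $s=q$ completes the proof. ∎

### A.2. Proof of Corollary 4.2

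Condition on the weights and put $a_\ell=\mathbb E_g|P_\ell(g)|^2$. On real inputs, a complex weight is a real linear map into $\mathbb R^2$. So Theorem 4.1 applies to each nonzero row, with $m=1$ or $m=2$.

For $(r,q)=(2,4)$ we have $4\delta=1/20$ and $\|\chi_m\|_4^4/\|\chi_m\|_2^4=1+2/m$. Thus

$$\mathbb E_g\hat k(g,g)^2\ge\sum_\ell\mathbb E_g|P_\ell(g)|^4\ge\beta^p\sum_\ell a_\ell^2\ge\frac{\beta^p}D\Big(\sum_\ell a_\ell\Big)^2.$$

The hypothesis gives $\mathbb E\sum_\ell a_\ell=\mathbb E|g|^{2p}$. For $u=g/|g|$, Jensen's inequality and Eq. (3) now give

$$\mathbb E\hat k(u,u)^2\ge\frac{\beta^p}{D}\Big(1+\frac{2p}d\Big)^{-p}.$$

The left-hand side is the average of $1+\mathbb V[\hat k(x,x)]$ over the unit sphere. ∎

### A.3. Proof of Theorem 4.3

**Reflection structure.** This step is the classical reflection principle. Write $P=\prod_ju_j^\top x$, rescaled so that $|u_j|^2=2$. Choose coordinates in which one factor is a multiple of $x_1$, and expand $P=\sum_jx_1^jf_j(x_2,\dots,x_n)$. Harmonicity gives

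$$(j+1)(j+2)f_{j+2}=-\Delta f_j.$$

Since $f_0=0$, the polynomial $P$ is odd in $x_1$. If the factor were repeated, then $f_1=0$ as well, which would force $P=0$.

The hyperplanes $u_j^\perp$ are therefore distinct, and reflection in any one of them permutes them. Hence $\{\pm u_j\}$ is the root system of a finite reflection group with exactly $p$ reflections. On the span of the roots, its degrees $d_1,\dots,d_\nu$ satisfy $d_j\ge2$ and $\sum_j(d_j-1)=p$ (Humphreys, 1990, Chapters 1 and 3).

**Moments.** The Macdonald–Mehta identity (Opdam, 1993; Etingof, 2010) states that, for every such root system and every $s\ge0$,

$$\mathbb E|P(g)|^{2s}=\prod_{j=1}^\nu\frac{\Gamma(1+d_js)}{\Gamma(1+s)}.$$

For $p$ orthogonal roots, this equals $(\Gamma(1+2s)/\Gamma(1+s))^p$. The logarithm of the ratio of the two expressions is

$$\Lambda(s)=\sum_j\Big[\log\Gamma(1+d_js)+(d_j-2)\log\Gamma(1+s)-(d_j-1)\log\Gamma(1+2s)\Big].$$

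For $a>0$, the integral formula for the trigamma function gives

$$\frac{d^2}{ds^2}\log\Gamma(1+as)=\int_0^\infty ue^{-su}\,h_u(a)\,du,\qquad h_u(a)=\frac1{e^{u/a}-1}.$$

With $v=u/(2a)$, we have $h_u'(a)=u^{-1}(v/\sinh v)^2$, which increases with $a$. So $h_u$ is convex. As $d_j+(d_j-2)=2(d_j-1)$, it follows that

$$h_u(d_j)+(d_j-2)h_u(1)\ge(d_j-1)h_u(2).$$

Thus $\Lambda$ is convex. Since $\Lambda(0)=0$, the quotient $\Lambda(s)/s$ is nondecreasing. This is the claimed inequality with $\delta=0$. ∎

### A.4. Proof of Theorem 4.4

The upper bound is Eq. (2). We prove the lower bound.

**Two norms.** For a real homogeneous polynomial $f=\sum_\alpha f_\alpha x^\alpha$, put

$$Q(f)=\mathbb Ef(g)^2,\qquad Q_0(f)=\sum_\alpha\alpha!\,f_\alpha^2=\mathbb E|f(z)|^2,$$

where $z\sim\mathcal{CN}(0,I)$. The Hermite polynomials $e^{-\Delta/2}x^\alpha$ are orthogonal with squared norms $\alpha!$. Expanding $f=e^{-\Delta/2}e^{\Delta/2}f$ gives

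$$Q(f)=\sum_{j\ge0}\frac{Q_0(\Delta^jf)}{(2^jj!)^2}.$$

For $f\ne0$, the quantity $\varepsilon(f)=1-Q_0(f)/Q(f)$ is therefore nonnegative, and it vanishes exactly when $f$ is harmonic.

Bombieri's inequality (Beauzamy et al., 1990) states that $Q_0(ff')\ge Q_0(f)Q_0(f')$ for homogeneous $f$ and $f'$. For harmonic $f$ and $f'$, it implies $Q(ff')\ge Q(f)Q(f')$.

**Nearly harmonic products.** Fix $\eta\in(0,1)$. We claim that there is $\varepsilon_0>0$, depending only on $p$ and $\eta$, with the following property. If $P,P'$ are nonzero products of $p$ real linear forms in any dimension and $\varepsilon(P),\varepsilon(P')\le\varepsilon_0$, then

$$\frac{Q(P^2)}{Q(P)^2}\ge3^p-\eta,\qquad\frac{Q(PP')}{Q(P)Q(P')}\ge1-\eta. \tag{5}$$

To see this, normalize the $2p$ linear forms to unit length. Both ratios and both values of $\varepsilon$ are continuous functions of their Gram matrix, which ranges over a compact set. When both values of $\varepsilon$ vanish, Eq. (5) holds with $\eta=0$, by Theorem 4.3 and the previous paragraph. The claim follows by compactness.

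**Unbiasedness.** Consider an unbiased real product sketch. The coefficients of each $P_\ell$ are square integrable, being linear combinations of finitely many of its values. So the polynomial identity $\mathbb E\sum_\ell P_\ell(x)P_\ell(y)=(x^\top y)^p$ extends to complex arguments. Evaluating it at $(g,g)$ and at $(z,\bar z)$ gives

$$\mathbb E\sum_\ell Q(P_\ell)=\prod_{j=0}^{p-1}(d+2j)=:A_d,\qquad\mathbb E\sum_\ell Q_0(P_\ell)=\prod_{j=0}^{p-1}(d+j)=:B_d.$$

Note that $B_d/A_d\to1$ as $d\to\infty$.

Call a row *good* if $P_\ell\ne0$ and $\varepsilon(P_\ell)\le\varepsilon_0$. Let $a$ be the sum of $Q(P_\ell)$ over the good rows. Every other row satisfies $Q\le(Q-Q_0)/\varepsilon_0$, so

$$\mathbb Ea\ge A_d-\frac{A_d-B_d}{\varepsilon_0}=(1-o(1))A_d,$$

uniformly over all unbiased sketches.

**The variance.** Discard the rows that are not good. Eq. (5) and the Cauchy–Schwarz inequality give

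$$\mathbb E_g\hat k(g,g)^2\ge(1-\eta)a^2+(3^p-1)\sum_{\ell\text{ good}}Q(P_\ell)^2\ge\Big(1-\eta+\frac{3^p-1}D\Big)a^2.$$

Take expectations over the weights, and use Jensen's inequality and Eq. (3). For $u=g/|g|$ we obtain

$$\mathbb E\hat k(u,u)^2\ge(1-o(1))\Big(1-\eta+\frac{3^p-1}D\Big).$$

Subtracting one, then letting $d\to\infty$ and $\eta\to0$, proves the theorem. ∎

## B. Proofs for Pfaffian Sketches

By multilinearity, we may assume that all $x_i$ and $y_i$ are unit vectors.

### B.1. Facts about Clifford Algebras

Since $N$ is even, there are anticommuting Hermitian matrices $\gamma_1,\dots,\gamma_N$ of size $2^{N/2}$ with $\gamma_j^2=I$. Let $\tau$ be the normalized trace. The ordered products $\gamma_S$, for $S\subseteq[N]$, form an orthonormal basis of the matrix algebra under $\tau(A^*A')$.

Put $\gamma(v)=\sum_jv_j\gamma_j$, so that $\gamma(u)\gamma(v)+\gamma(v)\gamma(u)=2(u^\top v)I$. Moving the first factor around the trace gives the row expansion of a Pfaffian, and hence

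$$\tau\big(\gamma(a_1)\cdots\gamma(a_n)\big)=\mathrm{pf}(a_1,\dots,a_n). \tag{6}$$

The products $A=\gamma(a_1)\cdots\gamma(a_n)$ with real unit vectors $a_j$ are unitary and form the compact group $\mathrm{Pin}(N)$. The map $H(A)=H_{a_1}\cdots H_{a_n}$ is a homomorphism onto $O(N)$ with kernel $\{\pm I\}$. By Eq. (6), $\tau$ is real on this group.

We also have

$$2^N\tau(A)^2=\det(I+H(A))=\sum_{j=0}^N\mathrm{tr}\,\wedge^jH(A). \tag{7}$$

For even $n$, both ends of Eq. (7) equal the trace of the map $Y\mapsto AYA^{-1}$ on the matrix algebra, because $A\gamma(v)A^{-1}=\gamma(H(A)v)$. For odd $n$, both vanish, as $\tau(A)=0$ and $H(A)$ has the eigenvalue $-1$.

Finally, the exterior powers $\wedge^j\mathbb C^N$, for $0\le j\le N$, are pairwise inequivalent irreducible representations of $O(N)$.

### B.2. Mean and Variance

Consider one block and put $U(x)=\gamma(R_1x_1)\cdots\gamma(R_px_p)\in\mathrm{Pin}(N)$. By Eq. (6),

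$$\varphi(x)=2^{N/2}\,\tau(AU(x)),\qquad A=\gamma(a_1)\cdots\gamma(a_n).$$

Changing the sign of $A$ does not affect $\varphi(x)\varphi(y)$, so we may treat $A$ as Haar distributed on $\mathrm{Pin}(N)$.

**Averaging over $A$.** The matrices $A$ and $\gamma_SA$ have the same law. Averaging over $S$ and applying Parseval's identity gives

$$\mathbb E_A[\varphi(x)\varphi(y)]=\tau\big(U(y)^*U(x)\big)=:\kappa.$$

Since $AU(x)$ is again Haar distributed, Eq. (7) and the orthogonality of characters give

$$\mathbb E_A\varphi(x)^4=\mathbb E\det(I+H(A))^2=N+1. \tag{8}$$

This fourth moment does not depend on $p$. By the Cauchy–Schwarz inequality, the conditional variance of $\varphi(x)\varphi(y)$ is at most $N+1$.

**The mean of $\kappa$.** Put $t_i=x_i^\top y_i$. We have $\kappa=\tau(Y_p)$, where

$$Y_0=I,\qquad Y_i=\gamma(R_iy_i)\,Y_{i-1}\,\gamma(R_ix_i).$$

Since $\mathbb E(R_iy_i)(R_ix_i)^\top=(t_i/N)I$, we have $\mathbb E\gamma(R_iy_i)\gamma(R_ix_i)=t_iI$. Independence and induction give $\mathbb EY_p=\prod_it_i\cdot I$. Thus $\mathbb E\kappa=k(x,y)$.

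**The variance of $\kappa$.** The matrix $O_i=H_{R_iy_i}H_{R_ix_i}$ is a rotation by $2\arccos t_i$ in a uniformly random plane. By Schur's lemma, $\mathbb E\wedge^jO_i$ is a scalar matrix, and the scalar is its normalized trace.

Take an orthonormal basis whose first two vectors span that plane. A diagonal entry of $\wedge^jO_i$ equals $2t_i^2-1$ if its index set contains exactly one of these two vectors, and equals $1$ otherwise. The scalar is therefore

$$1-\frac{4j(N-j)}{N(N-1)}(1-t_i^2)=t_i^2+(1-t_i^2)b_j,\qquad b_j=\frac{(N-2j)^2-N}{N(N-1)}.$$

The same induction as above shows that $\mathbb E\wedge^jH(Y_p)$ is the identity times the product of these scalars. Eq. (7) now yields the closed form

$$\mathbb E\kappa^2=\mathbb E_J\prod_{i=1}^p\big(t_i^2+(1-t_i^2)b_J\big),\qquad J\sim\mathrm{Binomial}(N,1/2). \tag{9}$$

As $N-2J$ is a sum of $N$ independent signs,

$$|b_J|\le1,\qquad\mathbb Eb_J=0,\qquad\mathbb Eb_J^2=\frac2{N(N-1)}.$$

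Expand the product in Eq. (9) in powers of $b_J$. Its coefficients are nonnegative and sum to one. The constant term is $k(x,y)^2$, the linear term has mean zero, and every higher power has mean at most $\mathbb Eb_J^2$. Hence

$$\mathbb V[\kappa]\le\frac2{N(N-1)}\le\frac4{N^2}.$$

**Combining the blocks.** The estimate $\Psi(x)^\top\Psi(y)$ is unbiased. The law of total variance gives

$$\mathbb V[\Psi(x)^\top\Psi(y)]\le\frac1B\Big(\frac4{N^2}+\frac{N+1}L\Big)\le\frac5D.$$

For $x=y$ we have $\kappa=1$, so $\mathbb E|\Psi(x)|^4\le1+1/D\le2$.

CountSketch preserves inner products in expectation, with conditional variance at most $2|\Psi(x)|^2|\Psi(y)|^2/D$. By the Cauchy–Schwarz inequality, it adds at most $4/D$ to the variance. The total is at most $9/D$.

### B.3. Running Time

We never form a Pfaffian of order larger than $3N$. In each block, we store the running product of the $\gamma(R_ix_i)$ as a sign times a product of at most $N$ matrices $\gamma(v)$, keeping only the unit vectors $v$. We update it as follows.

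1. Append the next $N$ vectors $R_ix_i$, or all the remaining ones. This gives a product $W$ of length at most $2N$.
2. Compute $H(W)\in O(N)$ and factor it into at most $N$ reflections by Householder elimination. Let $W'$ be the corresponding product of matrices $\gamma(v)$.
3. Since $H(W)=H(W')$, we have $W=\sigma W'$ with $\sigma=\tau(WW'^{-1})\in\{\pm1\}$. By Eq. (6), $\sigma$ is a Pfaffian of order at most $3N$. Multiply the stored sign by $\sigma$ and replace $W$ by $W'$.

A Pfaffian of order $O(N)$ takes $O(N^3)$ operations by skew-symmetric elimination. Each round therefore costs $O(N^3)$, including the projections. Compressing $U(x)$ costs $O(pN^2+N^3)$ per block.

After compression, each of the $BL=O(ND)$ features is a Pfaffian of order at most $2N$. The final CountSketch costs $O(BL)$. The total is

$$O\big(B(pN^2+N^3)+N^4D\big)=O\big(p(D+d^2)+d^4D\big).$$

This completes the proof of Theorem 5.1. ∎
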